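\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rh}{\hat{R}_S}
\newcommand{\Rsrc}{R^{\mathrm{src}}}
\newcommand{\hsrc}{h^{\mathrm{src}}}
\newcommand{\usrc}{u^{\mathrm{src}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of Fast Rates for Transferring\\ from Auxiliary Hypotheses}
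\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the generalization bound of Kuzborskij and Orabona for regularized ERM started from a combination of source hypotheses. The bound covers every non-negative smooth loss, convex or not, and every strongly convex regularizer. It gives the rate $\scO(1/m)$ when the source is good and vanishes when the source is perfect. We give a short proof from first principles. Its core is one induction that replaces the training examples, one at a time, by random linear terms. It needs no external concentration theorem, no localization and no Lambert function. The resulting bound has explicit constants and does not depend on the size of the source weights. We also show by example which dependencies the $\scO$-notation of the original statement has to hide.
\end{abstract}

\section{Introduction}

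A learner with few labeled examples often has access to predictors that were trained on other tasks. In Hypothesis Transfer Learning (HTL) the learner combines these \emph{source} hypotheses and uses its own \emph{target} sample to fit a regularized correction. If the combination is already accurate on the target task, the correction is small and there should be little overfitting.

The main theorem of \citet[Theorem~2]{KO17} quantifies this. With high probability, it bounds the generalization gap of regularized Empirical Risk Minimization (ERM) in terms of the target risk $\Rsrc$ of the source combination. Its proof rests on Bousquet's form of Talagrand's inequality. That inequality is inverted through the Lambert function, and is then supplied with a Rademacher bound and a variance bound for the whole hypothesis class.

\textbf{Our contributions.}
We prove the theorem from two short lemmas, using only Markov's inequality, convexity and calculus. The idea is to subtract the second moment of each loss function \emph{inside} the supremum over hypotheses. Because losses are non-negative, the exponential moment of this supremum can be bounded by exchanging one example with an independent copy. The learned hypothesis then pays only for its own second moment, so no variance bound over the class is needed.

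The original theorem is stated in $\scO$-notation. We obtain both of its inequalities, under its assumptions, for every sample size and confidence level. Our constant in the first inequality is bounded in terms of the confidence level alone, and by an absolute constant for large $m$. A single absolute constant valid for all parameters does not exist, as we show in the Appendix.

Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:def} and~\ref{sec:problem} describe the setting. The theorem is stated in Section~\ref{sec:main} and its whole proof is in Section~\ref{sec:proofs}. We conclude in Section~\ref{sec:conc}.

\section{Related Work}
\label{sec:related}

\citet{KO13} identified $\Rsrc$ as the quantity governing HTL, through a stability analysis of least squares. \citet{KO17} moved to smooth losses and exponential tails. We keep two of their ideas: comparing the solution with the zero correction, and letting the Lipschitz constant of the loss vary with the example. The second relies on the self-bounding property of smooth losses used by \citet{SST10}.

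We know of no later proof in the same generality. \citet{AS23} treat convex classification losses with a Hilbert norm regularizer, and bound the gap in expectation. Recent high-probability results based on stability \citep{NN26} require stability or growth conditions, which are not assumed here. The general route to fast rates is localization \citep{BBM05}, which adds a fixed-point argument to Talagrand's inequality.

Our concentration step belongs to the inductive approach of \citet{Tal96} and to the infimum-convolution approach of \citet{Mau91} and \citet{Sam07}. In particular, the scalar inequality~\eqref{eq:chi} and its verification come from Maurey's proof of the convex property~$(\tau)$. \citet{Pan01} exploits non-negativity in the same way as we do, and obtains a bound with the largest second moment in the class from Talagrand's kernel lemma. Compensation inside the supremum appears in \citet{Vit96} for Gaussian processes and in \citet{KR05} for empirical ones. We do not claim the compensated inequality as new. Our point is that it has a proof of a few lines, and that it suffices here.

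The second step of Lemma~\ref{lem:replace} is the classical symmetrization and contraction argument \citep{LT91,MZ03}, written for one example. Lemma~\ref{lem:linear} is due to \citet{KST08}. We prove all of these in full.

\section{Definitions}
\label{sec:def}

Weight vectors belong to a convex set $\sH\ni\bzero$ in a separable space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$. The input space is $\sX=\{\bx:\|\bx\|_\star\le1\}$ and the label space $\sY$ is a bounded interval.\footnote{\citet{KO17} allow $\|\bx\|_\star\le B$ and absorb $B$ into the $\scO$-notation. Rescaling the norm reduces this to our case, with $\sigma/B^2$ in place of $\sigma$.} The training set $S$ consists of $m$ independent copies $Z_i=(\bx_i,y_i)$ of a target example $Z=(\bx,y)$. The risk and the empirical risk of a hypothesis $h$ are
\[
R(h)=\E\,\ell(h(\bx),y),\qquad \Rh(h)=\frac1m\sum_{i=1}^m\ell(h(\bx_i),y_i).
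\]
We write $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ for uniform random signs, independent of each other and of the data, and $s_+=\max\{s,0\}$.

\medskip\noindent\textbf{$H$-smooth loss function.}
A loss $\ell:\R\times\sY\to\R_+$ is $H$-smooth if, for each $y$, the derivative of $\ell(\cdot,y)$ is $H$-Lipschitz.

\medskip\noindent\textbf{Strongly convex function.}
A regularizer $\Omega:\sH\to\R_+$ is $\sigma$-strongly convex if, for $\bw,\bv\in\sH$ and $\alpha\in(0,1)$,
\[
\Omega(\alpha\bw+(1-\alpha)\bv)\le\alpha\Omega(\bw)+(1-\alpha)\Omega(\bv)-\tfrac\sigma2\alpha(1-\alpha)\|\bw-\bv\|^2 .
\]
As in the original proof, $\Omega(\bzero)=0$. Taking $\bv=\bzero$, dividing by $\alpha$ and letting $\alpha\to0$ gives $\Omega(\bw)\ge\frac\sigma2\|\bw\|^2$.

\section{Transferring from Auxiliary Hypotheses}
\label{sec:problem}

The learner is given source hypotheses $\hsrc_1,\dots,\hsrc_n$ with $\|\hsrc_j\|_\infty\le1$, and weights $\bbeta$ with $\Omega(\bbeta)\le\rho$. These are inputs to the algorithm and do not depend on $S$. Let
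\[
\hsrc_{\bbeta}=\sum_{j=1}^n\beta_j\hsrc_j,\qquad
h_{\bw,\bbeta}(\bx)=\ip{\bw,\bx}+\hsrc_{\bbeta}(\bx),\qquad
\Rsrc=R(\hsrc_{\bbeta}).
\]

\noindent\textbf{Regularized ERM.}
For an $H$-smooth loss, a $\sigma$-strongly convex regularizer and $\lambda>0$, the algorithm returns $h_{\hw,\bbeta}$, where
\[
\hw\in\operatorname*{argmin}_{\bw\in\sH}\big\{\Rh(h_{\bw,\bbeta})+\lambda\Omega(\bw)\big\}.
\]
Comparing $\hw$ with $\bzero$ shows that
\begin{equation}
\label{eq:basic}
\Rh(h_{\hw,\bbeta})+\lambda\Omega(\hw)\le\Rh(\hsrc_{\bbeta}).
\end{equation}

\section{Main Results}
\label{sec:main}

Inequalities~\eqref{eq:first} and~\eqref{eq:second} below form the theorem of \citet{KO17}, with the constants written out. We derive them from the sharper bound~\eqref{eq:ours}.

\begin{theorem}
\label{thm:main}
Suppose that the output of Regularized ERM satisfies $\ell(h_{\hw,\bbeta}(\bx),y)\le M$ for all $(\bx,y)$ and all training sets. Let $\kappa=H/\sigma$, $\lambda\le\kappa$ and $\eta>0$. With probability at least $1-e^{-\eta}$,
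\begin{align}
&R(h_{\hw,\bbeta})-\Rh(h_{\hw,\bbeta})\nonumber\\
&\quad\le C_1\left(\frac{\Rsrc\kappa}{\sqrt m\,\lambda}+\frac{M\eta}{m\log\big(1+\sqrt{M\eta/(m\Rsrc)}\big)}\right)\label{eq:ours}\\
&\quad\le C_1\left(\frac{\Rsrc\kappa}{\sqrt m\,\lambda}+\sqrt{\frac{\Rsrc\rho\kappa^2}{m\lambda}}+\frac{M\eta}{m\log\big(1+\sqrt{M\eta/\usrc}\big)}\right)\label{eq:first}\\
&\quad\le C_1C_2\left(\frac{\kappa}{\sqrt m}\left(\frac{\Rsrc}{\lambda}+\sqrt{\frac{\Rsrc\rho}{\lambda}}\right)+\frac\kappa m\left(\frac{\sqrt{\Rsrc M\eta}}{\lambda}+\sqrt{\frac\rho\lambda}\right)\right),\label{eq:second}
\end{align}
where $\usrc=\Rsrc(m+\kappa\sqrt m/\lambda)+\kappa\sqrt{\Rsrc m\rho/\lambda}$, and $\rho>0$ in~\eqref{eq:second}. With $K=\kappa/\lambda$, the constants are
\begin{gather*}
C_1=\min\big\{32(1+\delta_m),\ 16(1+\eta)e^{\eta+1/\eta}\big\},\qquad
C_2=2+\frac{\sqrt{M\eta}+2M\eta}{\sqrt{\kappa\rho}},\\
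\delta_m=(2+\eta^{-2})\left(\frac K{\sqrt m}+\sqrt{\frac{K\eta}m}+\frac{K\eta}m\right).
\end{gather*}
If $\Rsrc=0$, the terms containing a logarithm are read as zero, and both risks are zero almost surely.
\end{theorem}

\subsection{Implications}

\textbf{\emph{Bad, good and perfect sources.}}
The last term of~\eqref{eq:ours} is at most $\sqrt{\Rsrc M\eta/m}+M\eta/m$. With the other parameters fixed, the gap is therefore $\scO(1/\sqrt m)$ for any source, $\scO(1/m)$ when $\Rsrc=\scO(1/m)$, and zero when $\Rsrc=0$.

\textbf{\emph{What the $\scO$-notation hides.}}
The original statement does not say what its constants depend on. Its second inequality can hold only with a constant that depends on $\eta$ and $\rho$, even as $m\to\infty$ (Example~1 in the Appendix). With $\eta$ treated as a constant, $C_1$ is bounded uniformly in all the other parameters, so the theorem holds for every $m$ and every $\lambda\le\kappa$.

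The first inequality also holds with exactly the dependence on $\eta$ that it displays. Indeed $\delta_m\to0$ as $m\to\infty$, and
\[
C_1\le320\qquad\text{whenever }\eta\ge1\text{ and }m\ge\max\{K^2,K\eta\},
\]
uniformly in $\Rsrc$, $M$, $\rho$ and the distribution. Some condition of this kind is necessary, since \eqref{eq:first} is false with a constant independent of both $K$ and $\eta$ (Example~2). We do not claim that our threshold on $m$ is the best one.

\textbf{\emph{The source weights.}}
The radius $\rho$ is absent from~\eqref{eq:ours}, because a given $\bbeta$ has no statistical cost. The original proof also takes $\bbeta$ as given, when it uses $\E\Rh(\hsrc_{\bbeta})=\Rsrc$. The terms in $\rho$ are not enough to pay for weights fitted on $S$ (Example~3).

\subsection{Comparison to the Original Proof}

The original argument imports the functional Bennett inequality of \citet{Bou02}, an estimate for the Lambert function, the symmetrization lemma, a difference inequality for smooth functions and a duality inequality for strongly convex ones. It then proves a contraction lemma and bounds the complexities of two classes, one for $\bw$ and one for $\bbeta$. Here Lemma~\ref{lem:replace} does the work of concentration, symmetrization and contraction in one induction. There is one class, and the logarithm comes from a Chernoff bound for the single average $\Rh(\hsrc_{\bbeta})$.

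The shorter route also avoids a gap. The original hypothesis class depends on $S$, whereas the concentration inequality applied to it requires a fixed class. Its variance is controlled by asserting that every member has risk at most $\Rsrc$, which fails in Example~2. Our class is deterministic, and we need no bound on the risks of its members.

\section{Technical Results and Proofs}
\label{sec:proofs}

We first reduce a non-negative loss class to a linear class, and then bound the complexity of the linear class. Theorem~\ref{thm:level} applies the two lemmas to Regularized ERM, and Theorem~\ref{thm:main} follows by choosing one parameter.

\subsection{Replacing One Example at a Time}

\begin{lemma}
\label{lem:replace}
Let $\sW$ be a countable bounded set of vectors and $\{f_\bw\}_{\bw\in\sW}$ a uniformly bounded family of non-negative functions. Suppose that $|f_\bw(z)-f_\bv(z)|\le|\ip{\bw-\bv,\bxi(z)}|$ for a bounded map $\bxi$ and all $\bw,\bv,z$. Put $\psi_\bw(z)=\E f_\bw-f_\bw(z)-\E[f_\bw^2]$. Then, for every bounded $a:\sW\to\R$,
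\[
\log\E\exp\sup_{\bw}\Big\{a(\bw)+\sum_{i=1}^m\psi_\bw(Z_i)\Big\}
\le\E\sup_{\bw}\Big\{a(\bw)+2\sum_{i=1}^m\varepsilon_i\ip{\bw,\bxi(Z_i)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\chi(s)=e^s$ for $s\le0$ and $\chi(s)=2-e^{-s}$ for $s\ge0$. This function is increasing, $\chi(s)+\chi(-s)=2$, and
\begin{equation}
\label{eq:chi}
e^{s-s_+^2}\le\chi(s).
\end{equation}
Inequality~\eqref{eq:chi} is clear outside $[0,1]$, and on $[0,1]$ it follows from
\[
e^{s-s^2}+e^{-s}=2e^{-s^2/2}\cosh(s-s^2/2)\le2e^{-s^2/2}\cosh s\le2 .
\]
Consider first $m=1$. Let $Z'$ be an independent copy of $Z$, and let $G(z)=\sup_\bw\{a(\bw)+\E f_\bw-f_\bw(z)\}$. We show that $\E G$ lies between the two sides.

\emph{Step 1: the left side is at most $\E G$.} Fix $\bw,z,z'$ and set $s=a(\bw)+\E f_\bw-f_\bw(z)-G(z')$. The definition of $G$, used at $z$ and at $z'$, gives
\[
s\le G(z)-G(z')\qquad\text{and}\qquad s\le f_\bw(z')-f_\bw(z)\le f_\bw(z').
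\]
Hence $e^{s-f_\bw(z')^2}\le\chi(G(z)-G(z'))$ by~\eqref{eq:chi}. Averaging over $z'$ and using Jensen's inequality,
\[
\exp\big(a(\bw)+\psi_\bw(z)-\E G\big)\le\E\,\chi\big(G(z)-G(Z')\big).
\]
Now take the supremum over $\bw$ and average over $z$. The right side becomes $1$, because $G(Z)-G(Z')$ is symmetric.

\emph{Step 2: $\E G$ is at most the right side.} By Jensen's inequality, $\E G\le\E\sup_\bw\{a(\bw)+f_\bw(Z')-f_\bw(Z)\}$. Adding the same bound with $Z$ and $Z'$ exchanged,
\begin{align*}
2\,\E G&\le\E\sup_{\bw,\bv}\big\{a(\bw)+a(\bv)+|\ip{\bw-\bv,\bxi(Z)}|+|\ip{\bw-\bv,\bxi(Z')}|\big\}\\
&\le\E\sup_{\bw,\bv}\big\{a(\bw)+a(\bv)+2|\ip{\bw-\bv,\bxi(Z)}|\big\}
=2\,\E\sup_\bw\big\{a(\bw)+2\varepsilon\ip{\bw,\bxi(Z)}\big\}.
\end{align*}
The second inequality bounds the supremum of an average by the average of the suprema. For the equality, the symmetry between $\bw$ and $\bv$ lets us drop the absolute value, and the supremum then splits in two.

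\emph{Step 3: induction.} Let $U=\sup_\bw\{a(\bw)+\sum_{i<m}\psi_\bw(Z_i)+2\varepsilon_m\ip{\bw,\bxi(Z_m)}\}$. Write $\E_{<m}$ for the average over $Z_1,\dots,Z_{m-1}$, and $\E_m$ for the average over $(Z_m,\varepsilon_m)$. Apply the case $m=1$ with $Z_1,\dots,Z_{m-1}$ fixed. It bounds the left side of the lemma by
\[
\log\E_{<m}\exp(\E_mU)\le\E_m\log\E_{<m}\exp U,
\]
where we used the convexity of $U\mapsto\log\E_{<m}e^U$. The induction hypothesis, applied to the function $a(\bw)+2\varepsilon_m\ip{\bw,\bxi(Z_m)}$, completes the proof.
\end{proof}

\subsection{Rademacher Complexity of the Linear Class}

\begin{lemma}[\citealp{KST08}]
\label{lem:linear}
For a bounded map $\bxi$ and $\tau>0$,
\[
\E\sup_{\Omega(\bw)\le\tau}\sum_{i=1}^m\varepsilon_i\ip{\bw,\bxi(Z_i)}\le\sqrt{2m\tau\,\E\|\bxi(Z)\|_\star^2/\sigma}.
\]
\end{lemma}

\begin{proof}
Let $\Omega^\star(\bth)=\sup_{\bw\in\sH}\{\ip{\bw,\bth}-\Omega(\bw)\}$, so that $\Omega^\star(\bzero)=0$. For dual vectors $\bth,\mathbf u$, strong convexity at the midpoint of $\bw$ and $\bv$ gives
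\[
\ip{\bw,\bth+\mathbf u}-\Omega(\bw)+\ip{\bv,\bth-\mathbf u}-\Omega(\bv)
\le2\Omega^\star(\bth)+\|\bw-\bv\|\|\mathbf u\|_\star-\tfrac\sigma4\|\bw-\bv\|^2 .
\]
Maximizing over $\bw,\bv$ yields $\E\,\Omega^\star(\bth+\varepsilon\mathbf u)\le\Omega^\star(\bth)+\|\mathbf u\|_\star^2/(2\sigma)$. Using this $m$ times, we bound the left side of the lemma, for any $s>0$, by
\[
\frac1s\Big(\tau+\E\,\Omega^\star\Big(s\sum_{i=1}^m\varepsilon_i\bxi(Z_i)\Big)\Big)\le\frac\tau s+\frac{sm\,\E\|\bxi(Z)\|_\star^2}{2\sigma}.
\]
It remains to minimize over $s$.
\end{proof}

\subsection{Proofs of Main Results}

We work under the assumptions of Theorem~\ref{thm:main}, so $K\ge1$, and abbreviate
\[
\ell_\bw(z)=\ell(h_{\bw,\bbeta}(\bx),y),\qquad r=\Rsrc,\qquad \hat r=\Rh(\hsrc_{\bbeta}),\qquad g=R(h_{\hw,\bbeta})-\Rh(h_{\hw,\bbeta}).
\]
A training set whose inputs are all zero produces $\hw=\bzero$, so the boundedness assumption includes $\ell_\bzero\le M$. If $r=0$, then almost surely $\hat r=0$, hence $\hw=\bzero$ by~\eqref{eq:basic}, and both risks vanish. From now on $r>0$.

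\begin{theorem}
\label{thm:level}
Let $b\ge r$ and $N=\min\{M,Kb\}$. With probability at least $1-e^{-2\eta}-\Prob(\hat r>b)$,
\begin{equation}
\label{eq:level}
g\le\frac{16Kb}{\sqrt m}+8\sqrt{\frac{(Mr+Nb)\eta}m}+\frac{16N\eta}m .
\end{equation}
\end{theorem}

\begin{proof}
Consider the deterministic set $\sW=\{\bw:\lambda\Omega(\bw)\le b,\ \sup_z\ell_\bw(z)\le M\}$. Its members satisfy $H\ip{\bw,\bx}^2\le H\|\bw\|^2\le2Kb$. Fix $z=(\bx,y)$ and let $\phi(s)=\ell(\hsrc_{\bbeta}(\bx)+s,y)$. By smoothness,
\[
0\le\phi(s)\le\phi(0)+\phi'(0)s+Hs^2/2\qquad\text{for all }s .
\]
Adding the bounds at $s$ and $-s$ gives $\phi(s)\le2\phi(0)+Hs^2$. Thus $\ell_\bw\le\min\{M,\,2\ell_\bzero+2Kb\}$ on $\sW$, and so
\begin{equation}
\label{eq:moment}
\ell_\bw^2\le2M\ell_\bzero+2N\ell_\bw .
\end{equation}
The quadratic above is non-negative, so $\phi'(0)^2\le2H\phi(0)$ and $\phi'(s)^2\le4H\phi(0)+2H^2s^2$. By the mean value theorem, the losses $\ell_\bw$ satisfy the Lipschitz condition of Lemma~\ref{lem:replace} on $\sW$ with
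\[
\bxi(z)=2\sqrt{H(\ell_\bzero(z)+Kb)}\;\bx,\qquad \E\|\bxi(Z)\|_\star^2\le8HKb .
\]

Fix $t>0$ and apply Lemma~\ref{lem:replace} to $t\ell_\bw$ and $t\bxi$, with $a=0$. By continuity in $\bw$, it is enough to do so on a countable dense subset of $\sW$. Lemma~\ref{lem:linear} with $\tau=b/\lambda$ bounds the right side by $8tKb\sqrt m$. By Markov's inequality, with probability at least $1-e^{-2\eta}$, every $\bw\in\sW$ satisfies
\[
R(h_{\bw,\bbeta})-\Rh(h_{\bw,\bbeta})\le\frac{8Kb}{\sqrt m}+t\,\E[\ell_\bw^2]+\frac{2\eta}{tm}.
\]
If also $\hat r\le b$, then~\eqref{eq:basic} gives $\hw\in\sW$ and $R(h_{\hw,\bbeta})\le b+g$. Writing $V=Mr+Nb$ and using~\eqref{eq:moment},
\[
g\le\frac{8Kb}{\sqrt m}+2tV+2tNg+\frac{2\eta}{tm}.
\]
Choose $1/t=4N+\sqrt{mV/\eta}$. Then $2tN\le1/2$, and rearranging gives~\eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\zeta=\eta+1/\eta$. Since $e^{-\eta}+e^{-1/\eta}\le\frac1{1+\eta}+\frac\eta{1+\eta}=1$, we have $e^{-2\eta}+e^{-\zeta}\le e^{-\eta}$. We may therefore use~\eqref{eq:level} with any $b\ge r$ such that $\Prob(\hat r>b)\le e^{-\zeta}$. Put
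\[
q=\sqrt{\frac{M\eta}{mr}},\qquad\Delta=\frac{M\eta}{m\log(1+q)},
\]
so that~\eqref{eq:ours} reads $g\le C_1(Kr/\sqrt m+\Delta)$. We will use $s/(1+s)\le\log(1+s)\le s$, which gives in particular $\sqrt{Mr\eta/m}=qr\le\Delta$. Each of the two expressions in $C_1$ comes from one deterministic choice of $b$, and we take the better choice.

\emph{First choice.} By convexity, $(1+q)^{\ell_\bzero/M}\le1+q\ell_\bzero/M$, so $\E(1+q)^{m\hat r/M}\le e^{mqr/M}$. Hence, with probability at least $1-e^{-\zeta}$,
\[
\hat r\le\frac{qr+M\zeta/m}{\log(1+q)}\le r+c\Delta=:b,\qquad\text{where }c=2+\eta^{-2}.
\]
If $c\Delta\le r$, then $b\le2r$ and $q\le1$. Using $N\le M$ in~\eqref{eq:level},
\[
g\le32Kr/\sqrt m+8\sqrt3\,qr+16q^2r\le32\big(Kr/\sqrt m+\Delta\big).
\]
Otherwise $b\le2c\Delta$. Using $N\le Kb$ in~\eqref{eq:level},
\[
g\le8qr+16b\big(K/\sqrt m+\sqrt{K\eta/m}+K\eta/m\big)\le(8+32\delta_m)\Delta .
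\]

\emph{Second choice.} Markov's inequality allows $b=e^\zeta r$. Using $N\le M$ in the middle term of~\eqref{eq:level} and $N\le Kb$ in the last term gives $g\le16(1+\eta)e^\zeta(Kr/\sqrt m+\Delta)$. This proves~\eqref{eq:ours}.

Inequality~\eqref{eq:first} follows from $\usrc\ge mr$. For~\eqref{eq:second}, let $\gamma=\kappa\sqrt{\rho/\lambda}\ge\sqrt{\kappa\rho}$ and $A=(Kr+\gamma\sqrt r)/\sqrt m$, so that $\usrc=m(r+A)$. The bracket in~\eqref{eq:first} is at most
\[
A+\frac{M\eta}m+\sqrt{\frac{(r+A)M\eta}m}\le2A+\frac{\sqrt{M\eta}}\gamma\,A+\frac{2M\eta}\gamma\cdot\frac\gamma m ,
\]
and each of $A$ and $\gamma/m$ is at most the bracket in~\eqref{eq:second}.
\end{proof}

\section{Conclusions}
\label{sec:conc}

The fast rate for transferring from auxiliary hypotheses follows from one induction over the sample, strong convexity at a midpoint, and a scalar tail bound for the source loss. Two features of the problem make this possible. Only the lower tail of a non-negative loss has to be controlled uniformly, and the second moment of the learned loss can be absorbed into the gap itself. We leave open how far the condition $m\ge K^2$, under which our constant is absolute, can be relaxed.

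\appendix
\section{Additional Proofs}

The following examples are not used in the proof of Theorem~\ref{thm:main}. They rule out three stronger readings of the original statement. In all of them $\sH=\R$, $\sY=[-2,2]$, $\ell(t,y)=\sin^2(t-y)$ and $\Omega=\|\cdot\|_2^2$. Thus $H=\sigma=2$ and $\kappa=M=1$. In the first two examples the source is identically zero and $\rho\ge0$ is arbitrary.

\medskip\noindent\textbf{Example 1: the constant in~\eqref{eq:second} must depend on $\eta$ and $\rho$.}
Let $\lambda=1$ and $x=0$. Let $y=\pi/2$ with probability $r$, and $y=0$ otherwise. Then $\hat w=0$ and $g=r-\hat r$, so $\sqrt m\,g$ converges in law to $\mathcal N(0,r(1-r))$. The bracket in~\eqref{eq:second}, multiplied by $\sqrt m$, tends to $r+\sqrt{r\rho}$. A constant valid for all large $m$ is therefore at least $z_\eta\sqrt{1-r}/(\sqrt r+\sqrt\rho)$, where $z_\eta$ is the standard normal quantile of order $1-e^{-\eta}$. As $r\to0$ this tends to $z_\eta/\sqrt\rho$, which is unbounded as $\eta\to\infty$, and also as $\rho\to0$ for fixed $\eta>\log 2$.

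\medskip\noindent\textbf{Example 2: the constant in~\eqref{eq:first} cannot be independent of both $K$ and $\eta$.}
Fix integers $K\ge16$ and $k\ge1$, and let $\lambda=1/K$ and $m=kK$. Give the examples $(1,\pi/4)$, $(1,0)$ and $(0,0)$ the probabilities $p$, $1/2$ and $1/2-p$. Then $r=p/2$. Let $\eta=2k\log(1/p)$, and consider the event that the first $k$ training examples equal $(1,\pi/4)$ and all the others equal $(0,0)$. For small $p$, its probability $p^k(1/2-p)^{m-k}$ exceeds $p^{2k}=e^{-\eta}$.

On this event the objective is $(\sin^2(w-\pi/4)+w^2)/K$. Its minimizer solves $2\hat w=\cos2\hat w$, so $2\hat w<3/4$. The risk is at least $\frac12\sin^2\hat w=\frac14(1-2\hat w)>\frac1{16}$, while the empirical risk is at most $\hat r=\frac1{2K}$. Hence $g>1/32$.

Now let $p\to0$. The first two terms in the bracket of~\eqref{eq:first} tend to zero. Since $\usrc=\scO(\sqrt p)$ and $\eta\to\infty$, the logarithm eventually exceeds $\frac14\log(1/p)$, and the third term is then at most $8/K$. A constant valid for all $\eta$ is therefore at least $K/256$, however large $m$ is.

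\medskip\noindent\textbf{Example 3: the weights cannot be fitted on $S$.}
Let $\lambda=\rho=1$ and $y=0$. Let $x$ be uniform on $n$ distinct points, and let $\hsrc_j$ be the indicator of the $j$th point. The vector of source predictions then has Euclidean norm at most one. Take $m=\lceil\frac12n\log n\rceil$. By the coupon collector theorem, with probability tending to one as $n\to\infty$, some point $j$ is absent from $S$. Choosing $\bbeta$ to be the $j$th unit vector gives $\hat r=0$, $\hat w=0$ and $g=r=\sin^2(1)/n$. For fixed $\eta$, the brackets in~\eqref{eq:first} and~\eqref{eq:second} are $\scO(\sqrt{r/m}+1/m)=o(1/n)$. So neither bound holds simultaneously for all $\bbeta$ with a constant independent of $n$.

\end{document}
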